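\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\SW}{\operatorname{SW}}
\newcommand{\pe}{\operatorname{PE}}

\title{Simpler Proofs for Participatory Budgeting\\ with Resource Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aziz, Gujar, Padala, Suzuki and Vollen studied welfare maximization when agents fund projects from their own budgets and nobody may pay more than the result is worth to her. They showed that, assuming $P\neq NP$, the problem with additive valuations cannot be approximated in polynomial time within any efficiently computable function of the numbers of agents and projects, even with two agents or with identical costs. They also gave an FPTAS for laminar single-minded valuations. We give simpler proofs of these results. The two-agent theorem follows by writing the funding constraint as a Knapsack instance. For identical costs, a counting argument shows that three agents suffice. The FPTAS becomes one self-contained dynamic program, with no linear programming or conflict graphs. It works whenever the demand sets are intervals in a given order of the projects.
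\end{abstract}

\section{Introduction}

In \emph{participatory budgeting} (PB), a community chooses which projects to finance, usually from a central fund \cite{AS}. When towns or flatmates have no such fund, they must also settle who pays. Aziz et al.\ \cite{AGPSV} model this as \emph{PB with Resource Pooling}. Each agent brings a budget, and her utility is her value for the funded projects minus her payment. \emph{Weak participation} asks that no utility be negative. The problem of maximizing welfare under this requirement is called UWO-WP.

Their main findings are that UWO-WP is inapproximable for additive valuations, assuming $P\neq NP$, and that it has a fully polynomial time approximation scheme (FPTAS) for laminar single-minded valuations. Both proofs pass through an auxiliary problem, MaxPE, which asks how much money can be collected beyond the cost of the chosen projects. We prove both findings without it.

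\paragraph{Contributions}
In Section~\ref{sec:hard}, we prove inapproximability directly. We keep the main device of \cite{AGPSV}, a very valuable project wanted only by an agent who has no money. With two agents, the two limits on what the other agent can pay, her budget and her value, become the two constraints of Knapsack. No case analysis is left. With identical costs, the same two limits fix the number of funded projects. This gives hardness with three agents, whereas the earlier reduction uses an unbounded number.

In Section~\ref{sec:laminar}, we give the larger simplification. For single-minded agents, welfare equals the excess payment plus a sum of \emph{nonnegative} terms, one for each agent served. We round only those terms and optimize the excess payment exactly, by a left-to-right scan of the projects. Appendix~\ref{app:sukp} obtains the FPTAS of \cite{AGPSV} for laminar set-union knapsack from the same scan.

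The only outside facts used in our proofs are the NP-completeness of Knapsack and Subset Sum. Table~\ref{tab:summary} compares the arguments.

\begin{table}[ht]
\centering\small
\caption{Results on UWO-WP and their proofs. Theorem numbers in the middle column refer to \cite{AGPSV}. Inapproximability assumes $P\neq NP$.}
\label{tab:summary}
\smallskip
\begin{tabular}{p{3.9cm}p{6.3cm}p{4.6cm}}
\toprule
Result & Proof in \cite{AGPSV} & Proof here\\
\midrule
Additive, two agents: inapproximable & Theorem 2: Partition to MaxPE, then a gap reduction & Directly from Knapsack\\[4pt]
Additive, identical costs: inapproximable & Theorem 3: Exact Cover by 3-Sets to MaxPE, then a gap reduction & Directly from Subset Sum, with three agents\\[4pt]
Laminar single-minded: FPTAS & Theorem 4: total unimodularity, an exchange lemma, a chordality lemma, and a reduction to the FPTAS of \cite{PS} & One dynamic program with rounding\\
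\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{PB with Resource Pooling.}
The model, the excess payment function and Lemma~\ref{lem:fund} are due to Aziz et al.\ \cite{AGPSV}; Vollen \cite{V} gives a summary of the framework. We know of no other proofs of the results treated here. Setting a project's value to weight plus profit, as in Section~\ref{sec:two}, also comes from \cite{AGPSV}, where it shows NP-hardness of exact welfare maximization.

\smallskip
\noindent\textbf{Knapsack Approximation.}
Rounding profits and indexing a table by rounded profit is the classical method of Ibarra and Kim \cite{IK} and Lawler \cite{L}. Johnson and Niemi \cite{JN} use left-to-right dynamic programming for knapsack on trees, and Hassin \cite{H} combines rounding with dynamic programming for constrained paths. Pferschy and Schauer \cite{PS} give the FPTAS for knapsack with chordal conflict graphs on which \cite{AGPSV} relies.

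\smallskip
\noindent\textbf{Covering Intervals.}
The closest precedent we know for our scan is due to Chlamt\'a\v{c} et al.\ \cite{CDKKR}. They solve Densest $k$-Subhypergraph and Minimum $p$-Union exactly on interval hypergraphs by dynamic programming. Lemma~\ref{lem:scan} is a weighted statement of the same kind. What we add is the decomposition~\eqref{eq:split}, which lets these standard methods handle UWO-WP directly.

\section{Preliminaries}

\subsection{Model}

There are $n$ agents, forming a set $N$, and $m$ projects, forming a set $M$. Project $j$ costs $C_j$. Agent $i$ has a budget $b_i$ and a monotone valuation $v_i$ on bundles $W\subseteq M$. Costs, budgets and values are nonnegative rationals written in binary. We write $[k]=\{1,\dots,k\}$, which is empty for $k\le0$, and $C(W)=\sum_{j\in W}C_j$. The same notation for sums applies to other vectors indexed by projects.

An \emph{outcome} is a bundle $W$ together with payments $(x_i)_{i\in N}$. It gives agent $i$ utility $v_i(W)-x_i$, and its \emph{welfare} is the sum of the utilities.

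In \cite{AGPSV}, the total value of each project is assumed to be at least its cost. Our hard instances satisfy this assumption, and our algorithm does not need it.

\subsection{Axioms and Objective}

\begin{definition}[UWO-WP]
An outcome is \emph{feasible} if $x_i\le b_i$ for all $i$ and $\sum_i x_i\ge C(W)$. It satisfies \emph{weak participation} (WP) if $x_i\le v_i(W)$ for all $i$. The UWO-WP problem asks for a feasible WP outcome of maximum welfare.
\end{definition}

Call $W$ \emph{fundable} if it is the bundle of a feasible WP outcome. Define its \emph{excess payment} and \emph{social welfare} by
\[
\pe(W)=\sum_{i\in N}\min(b_i,v_i(W))-C(W),\qquad
\SW(W)=\sum_{i\in N}v_i(W)-C(W).
\]

\begin{lemma}\label{lem:fund}
A bundle $W$ is fundable if and only if $\pe(W)\ge0$. In that case, the greatest welfare of a feasible WP outcome with bundle $W$ is $\SW(W)$.
\end{lemma}
\begin{proof}
Agent $i$ pays at most $\min(b_i,v_i(W))$, and the payments total at least $C(W)$. So $\pe(W)\ge0$ is necessary, and welfare is at most $\SW(W)$. If $\pe(W)\ge0$, scale these maximum payments down until they total $C(W)$. The resulting outcome has welfare $\SW(W)$.
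\end{proof}

Thus UWO-WP asks us to maximize $\SW(W)$ subject to $\pe(W)\ge0$. An \emph{$f$-approximation} returns a fundable bundle with at least $1/f$ of the optimal welfare. Rounding $f$ up only weakens this guarantee, so we take $f$ to be a positive integer. An \emph{FPTAS} returns a fundable bundle with at least $1-\epsilon$ of the optimal welfare, in time polynomial in the input size and $1/\epsilon$.

\section{Inapproximability of UWO-WP}\label{sec:hard}

In this section valuations are \emph{additive}: a bundle is worth the sum of the values of its projects. We reduce from two NP-complete problems \cite{GJ}, whose inputs are positive integers.
\begin{itemize}
\item \textsc{Knapsack}: given $w_1,\dots,w_k$, $p_1,\dots,p_k$, $B$ and $P$, is there an $S\subseteq[k]$ with $w(S)\le B$ and $p(S)\ge P$?
\item \textsc{Subset Sum}: given $a_1,\dots,a_k$ and $\tau$, is there an $S\subseteq[k]$ with $a(S)=\tau$?
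\end{itemize}

\subsection{Two Agents}\label{sec:two}

\begin{theorem}\label{thm:two}
Let $f(m)$ be computable in polynomial time. If $P\neq NP$, then UWO-WP with two additive agents has no polynomial time $f(m)$-approximation.
\end{theorem}
\begin{proof}
Given a \textsc{Knapsack} instance, put $H=f(k+1)\,p([k])+1$ and build the following instance in polynomial time.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & Budget & Project $j\in[k]$ & Project $0$\\
\midrule
Cost & & $w_j$ & $P$\\
Agent 1 & $B+P$ & $w_j+p_j$ & $0$\\
Agent 2 & $0$ & $0$ & $P+H$\\
\bottomrule
\end{tabular}
\end{center}
For $S\subseteq[k]$, the bundle $S\cup\{0\}$ is fundable exactly when
\[
w(S)+P\le\min\bigl(B+P,\ w(S)+p(S)\bigr),
\]
that is, when $w(S)\le B$ and $p(S)\ge P$.

Bundles containing project $0$ have welfare at least $H$. All others have welfare at most $p([k])<H/f(k+1)$. An $f$-approximation therefore selects project $0$ if and only if some fundable bundle contains it, and so it decides \textsc{Knapsack}.
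\end{proof}

Adding agents with zero budget and zero values extends the theorem to any fixed $n\ge2$.

\subsection{Identical Costs}

\begin{theorem}\label{thm:identical}
Let $f(n,m)$ be computable in polynomial time. If $P\neq NP$, then UWO-WP with additive valuations and identical costs has no polynomial time $f(n,m)$-approximation, even for three agents.
\end{theorem}
\begin{proof}
Take a \textsc{Subset Sum} instance and put $L=a([k])$. We may assume $\tau\le L$. Append $a_{k+1}=\dots=a_{2k}=0$. The answer is yes exactly when some $S\subseteq[2k]$ has $|S|=k$ and $a(S)=\tau$. Put $H=2kL\,f(3,2k+1)+1$ and build the following instance.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & Budget & Project $j\in[2k]$ & Project $0$\\
\midrule
Cost & & $kL$ & $kL$\\
Agent 1 & $\tau$ & $a_j$ & $0$\\
Agent 2 & $k(k+1)L-\tau$ & $(k+1)L-a_j$ & $0$\\
Agent 3 & $0$ & $0$ & $kL+H$\\
\bottomrule
\end{tabular}
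\end{center}
Suppose $S\cup\{0\}$ is fundable, where $S\subseteq[2k]$ has size $s$. Its cost is $(s+1)kL$, and only agents 1 and 2 can pay. Their budgets total $k(k+1)L$, so $s\le k$. Their values total $s(k+1)L$, so $s\ge k$. Hence $s=k$, and both totals equal the cost. Each of the two agents must then pay exactly her budget and exactly her value. For agent 1 this says $a(S)=\tau$. Conversely, if $|S|=k$ and $a(S)=\tau$, then each of the two has value equal to her budget, and these budgets cover the cost.

Bundles containing project $0$ have welfare at least $H$. All others have welfare at most $2kL<H/f(3,2k+1)$. As before, an $f$-approximation selects project $0$ exactly on yes-instances.
\end{proof}

Dividing all amounts by $kL$ gives unit costs. Our reduction uses large numbers, while the exact cover construction in \cite{AGPSV} uses small numbers and many agents. The statement of their theorem restricts neither, so Theorem~\ref{thm:identical} implies it.

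\section{An Algorithm for Laminar Single-minded Valuations}\label{sec:laminar}

\begin{definition}[Laminar Single-minded Valuations]
Agent $i$ is \emph{single-minded} if she has a \emph{demand set} $D_i\subseteq M$ and a value $z_i\ge0$, with $v_i(W)=z_i$ when $D_i\subseteq W$ and $v_i(W)=0$ otherwise. The valuations are \emph{laminar} if any two demand sets are disjoint or nested.
\end{definition}

Demand sets may be equal or empty. We regard the empty set as an interval.

\begin{theorem}\label{thm:fptas}
UWO-WP has an FPTAS for laminar single-minded valuations. More generally, it has an FPTAS for single-minded valuations whose demand sets are intervals in a given order of the projects.
\end{theorem}

Let $N_W=\{i:D_i\subseteq W\}$ be the set of agents \emph{served} by $W$. Let $r_i=\max(z_i-b_i,0)$ be the part of agent $i$'s value that exceeds her budget, and put $R(W)=\sum_{i\in N_W}r_i$. Since $z_i=\min(b_i,z_i)+r_i$, we have
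\begin{equation}\label{eq:split}
\SW(W)=\pe(W)+R(W).
\end{equation}
Both terms are nonnegative when $W$ is fundable. It therefore suffices to find a bundle that is as good as the optimum in $\pe$ and nearly as good in $R$. We need two lemmas.

\begin{lemma}\label{lem:order}
Given laminar demand sets, one can order the projects in polynomial time so that every demand set is an interval.
\end{lemma}
\begin{proof}
List the projects of a set $D$ recursively, starting with $D=M$. The distinct maximal nonempty demand sets strictly inside $D$ are pairwise disjoint. List these one after another, and then list the remaining projects of $D$. Each nonempty demand set is listed as one consecutive block.
\end{proof}

From now on $M=[m]$ and the demand sets are intervals. Given nonnegative integer \emph{scores} $q_1,\dots,q_n$, write $q(W)=\sum_{i\in N_W}q_i$. Say that $A$ \emph{matches} $W$ if $q(A)=q(W)$ and $\pe(A)\ge\pe(W)$.

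Algorithm~\ref{alg:scan} builds lists $\mathcal L_t$ of subsets of $[t-1]$. It keeps unfundable bundles as well, since later projects may pay for their deficit.

\begin{algorithm}[ht]
\caption{Scan with scores $q_1,\dots,q_n$}\label{alg:scan}
\begin{algorithmic}
\State $\mathcal L_0\gets\{\emptyset\}$
\For{$t=1$ to $m+1$}
  \State form the candidates $A\cup\{s+1,\dots,t-1\}$ for all $0\le s<t$ and $A\in\mathcal L_s$
  \State $\mathcal L_t\gets$ one candidate of greatest $\pe$ for each value of $q$ that occurs
\EndFor
\State \textbf{return} $\mathcal L_{m+1}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:scan}
For $0\le t\le m+1$, every $W\subseteq[t-1]$ is matched by a member of $\mathcal L_t$.
\end{lemma}
\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. Let $s$ be the largest element of $\{0,\dots,t-1\}$ outside $W$, and put $J=\{s+1,\dots,t-1\}$. Then $W=W'\cup J$ with $W'\subseteq[s-1]$. By induction, some $A\in\mathcal L_s$ matches $W'$.

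For any $X\subseteq[s-1]$, the set $X\cup J$ omits $s$, so an interval inside it lies inside $X$ or inside $J$. Adding $J$ to $X$ thus costs $C(J)$ and newly serves exactly the agents with $\emptyset\ne D_i\subseteq J$. The resulting changes in $q$ and $\pe$ do not depend on $X$. Hence the candidate $A\cup J$ matches $W'\cup J=W$, and so does the candidate kept for this value of $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fptas}]
By Lemma~\ref{lem:order}, it suffices to treat intervals. Let $0<\epsilon<1$. For each $\rho\in\{0,r_1,\dots,r_n\}$, put $\mu=\epsilon\rho/n$ and run Algorithm~\ref{alg:scan} with
\[
q_i=\left\lfloor\frac{\min(r_i,\rho)}{\mu}\right\rfloor\qquad(q_i=0\text{ if }\rho=0).
\]
Among all returned bundles, output a fundable one of greatest welfare. Every score is at most $n/\epsilon$, so every list has at most $1+n^2/\epsilon$ members. In total we form $O(m^2n^3/\epsilon)$ candidates, and each is evaluated in polynomial time.

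Let $W$ be any bundle. Consider the run in which $\rho$ is the largest $r_i$ with $i\in N_W$, or $0$ if $N_W$ is empty. Then $\rho\le R(W)$. Also, $\mu q_i\le r_i$ for every $i$, and $\mu q_i\ge r_i-\mu$ for $i\in N_W$. By Lemma~\ref{lem:scan}, this run returns a bundle $A$ matching $W$. Therefore
\begin{equation}\label{eq:guarantee}
\pe(A)\ge\pe(W),\qquad
R(A)\ge\mu q(A)=\mu q(W)\ge R(W)-n\mu\ge(1-\epsilon)R(W).
\end{equation}
Now take $W$ to be optimal. Then $\pe(A)\ge\pe(W)\ge0$, so $A$ is fundable. By~\eqref{eq:split},
\[
\SW(A)\ge\pe(W)+(1-\epsilon)R(W)\ge(1-\epsilon)\SW(W).\qedhere
\]
\end{proof}

\section{Conclusion}

We have reproved the inapproximability theorems and the laminar FPTAS of Aziz et al.\ by direct arguments. The proofs also give slightly more: three agents suffice for hardness with identical costs, and the FPTAS extends to interval demand sets. Identity~\eqref{eq:split} holds for all single-minded valuations, and the interval structure is used only in Lemma~\ref{lem:scan}. An analogue of that lemma, with a polynomial time algorithm for polynomially bounded scores, would give an FPTAS for any other family of demand sets.

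\appendix

\section{Set-Union Knapsack}\label{app:sukp}

In the \emph{set-union knapsack problem} \cite{GNY}, elements have nonnegative weights, and each item $i$ is a set $D_i$ of elements with a value $z_i\ge0$. The goal is to choose items of greatest total value whose union weighs at most $K$. The laminar case of the following result is proved in \cite[Appendix D]{AGPSV} by a separate reduction.

\begin{corollary}
Set-union knapsack has an FPTAS when the item sets are laminar, or are intervals in a given order of the elements.
\end{corollary}
\begin{proof}
Make each element a project whose cost is its weight. Make each item an agent with demand set $D_i$, value $z_i$ and budget $0$. Add one agent with empty demand set whose value and budget are both $K$. Then $\pe(W)=K-C(W)$, and $R(W)$ is the total value of the items contained in $W$.

Perform the runs in the proof of Theorem~\ref{thm:fptas}, choose a returned fundable bundle of greatest $R$, and output the items it contains. Applying~\eqref{eq:guarantee} with $W$ the union of an optimal set of items shows that their value is at least $1-\epsilon$ times the optimum.
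\end{proof}

\end{document}
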